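# When does a linear fit recover the switching probabilities of a NAR process with Markov switching?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian linear switching model, fitted by maximum likelihood, has been used to initialize nonparametric estimation of nonlinear autoregressions with Markov switching. We ask whether this misspecified fit recovers the transition matrix when switches have small probability, of order $\varepsilon$. The answer depends on one number $\nu$, a tail exponent of the likelihood ratios between the least-squares lines of the regimes. If $\nu>1$, the best persistent fit estimates every switching probability with vanishing relative error. If $\nu<1$, the fitted switching rate stays bounded away from zero, however small $\varepsilon$ is. For two bounded regression functions, Gaussian noise and $1<\nu<2$, the fit exceeds the complete-data estimator by $\varepsilon^{\nu+o(1)}$. Both sides of the threshold occur in an explicit family with Gaussian noise.

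## 1. Introduction

In an autoregression with Markov switching, a hidden finite chain selects at each date the equation that generates the next observation. Since Hamilton (1989) [9], the transition matrix of this chain has been a main output of such models, because it gives the expected durations of the regimes. Regimes are usually long-lived. The switching probabilities are then small, and what matters is their relative error.

We consider the Markov switching nonlinear autoregression (MS-NAR)
$$
Y_k=r_{X_k}(Y_{k-1})+e_k,\qquad k=1,\dots,n. \tag{1.1}
$$
Here $Y_0$ is a fixed number, the $e_k$ are i.i.d., and $X$ is a Markov chain on $\{1,\dots,m\}$, $m\ge2$, with matrix $A=[a_{ij}]$, independent of the noise.

Fermín, Ríos and Rodríguez [5] estimate the $r_i$ by alternating a restoration of $X$ with a kernel step. They initialize by fitting a Gaussian *linear* switching model. In their experiment the regression functions are far from linear, yet this fit returns a switching probability of $0.017$ against a true value of $0.02$. In a later three-regime example [6], they report that the linear fit is a poor starting point. When does the wrong linear model find the right transition matrix?

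For correctly specified models, likelihood theory is given by Douc, Moulines and Rydén (2004) [4]. Under misspecification, Mevel and Finesso (2004) [13], Douc and Moulines (2012) [3] and Pouzo, Psaradakis and Sola (2022) [17] prove convergence to minimizers of a Kullback–Leibler rate, and Lehéricy [12] proves an oracle inequality for that rate. These results do not compare the limiting matrix with $A$. The robustness theorem of [18] concerns the opposite situation, where the law of the regimes is misspecified. Rare switching under a correct model is studied by Khasminskii and Zeitouni (1996) [11] and by Peres and Quas [16]. That misspecified fits can switch too often is known empirically; see Bulla (2011) [1] and Nystrup *et al.* (2020) [15]. We know of no earlier criterion for when this happens.

We give such a criterion for any number of regimes, with all the linear parameters estimated jointly with the matrix. It can be guessed as follows. If the true switching rate is $\varepsilon$ and the fitted one is $t$, the log-likelihood per observation varies roughly like
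$$
\varepsilon\log t-t+t^{\nu}.
$$
The first two terms come from the true path and are maximal at $t=\varepsilon$. The third is the profit made from false excursions into other regimes, and it outweighs the second when $\nu<1$. Theorem 3.1 establishes this threshold. Theorem 3.2 finds the order of the remaining bias, and the sample size at which the fit stops being as accurate as the complete-data estimator.

Several ideas are borrowed. A two-state hidden Markov likelihood is the partition function of a random field Ising chain; see Zuk *et al.* (2005) [19]. For i.i.d. fields, the term $t^\nu$ is the singularity predicted by Derrida and Hilhorst (1983) [2] and proved for a class of laws by Genovese *et al.* (2017) [7]. Exponents of the same kind govern maximal segment scores (Karlin and Dembo (1992) [10]). Our proofs combine Peierls' contour argument with fractional moments and do not use the results of these papers.

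Section 2 gives the assumptions, defines $\nu$ and states the lemmas. Section 3 contains the main results, and Section 4 gives examples. The lemmas are proved in Appendix A.

## 2. Preliminary

### 2.1. Stability and moments

We use the following conditions.

- **E1** $X$ is stationary and $A=I+\varepsilon G$, where $G$ is a fixed matrix with zero row sums and positive off-diagonal entries. Its invariant law is denoted by $\mu$.
- **E2** The $r_i$ are measurable and $|r_i(y)|\le\rho|y|+C$ for some $0<\rho<1$.
- **E3** $\mathbb Ee_1^2<\infty$, and $e_1$ has a density bounded away from zero on every compact set.
- **S1** $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon\to\infty$.
- **M1** $\mathbb E\exp(ce_1^2)<\infty$ for some $c>0$.

Conditions E1–E3, S1 and E4 below are always in force, while M1 is mentioned when used. Positive constants $c,C$ may change from line to line. They do not depend on $n$, on $\varepsilon$, or on the bound $\eta$ introduced below. We take $n$ large, and "w.h.p." means with probability tending to one.

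By E2,
$$
Y_k^2\le\rho Y_{k-1}^2+C(1+e_k^2). \tag{2.1}
$$
Hence $\mathbb E(Y_k^2|X)\le C$ and, under M1, $\mathbb E(e^{cY_k^2}|X)\le C$, whatever the regime path.

Consider the chain with the regime frozen at $i$. It is irreducible and aperiodic, compact sets are small, and (2.1) gives a geometric drift condition. By [14, Theorem 16.0.1], it has an invariant law $\pi_i$, and for some $\zeta<1$,
$$
|\mathbb E_i(f(Y_k)|Y_0=y)-\pi_i(f)|\le C\zeta^k(1+y^2)\quad\text{whenever } |f(z)|\le1+z^2. \tag{2.2}
$$
Here $\mathbb P_i$ and $\mathbb E_i$ refer to the stationary frozen chain, which satisfies the same moment bounds.

For a path $x=x_{1:n}$, let $n_{ij}(x)$ count its transitions from $i$ to $j$, and put $n_i(x)=\sum_jn_{ij}(x)$. We omit the argument when $x=X$. All entries of $A$ exceed $c\varepsilon$, so $\operatorname{var}(n_i/n)\le C/(n\varepsilon)$. The martingale central limit theorem, applied to $n_{ij}-a_{ij}n_i$, then gives for $i\ne j$
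$$
\frac{n_i}n\xrightarrow{\mathbb P}\mu_i,\qquad \sqrt{\frac{n\mu_i}{a_{ij}}}\Big(\frac{n_{ij}}{n_i}-a_{ij}\Big)\Rightarrow\mathcal N(0,1). \tag{2.3}
$$

**Lemma 2.1.** *Fix $T$ and cut time, from any fixed date on, into consecutive blocks $(k,k+T]$. Say that a block has type $i$ if $X=i$ on it. If $f$ is measurable and $|f(y)|\le C(1+|y|^2)$ on $\mathbb R^{T+1}$, then*
$$
\frac Tn\sum_{\text{blocks of type }i}f(Y_{k:k+T})\xrightarrow{\mathbb P}\mu_i\,\mathbb E_if(Y_{0:T}).
$$
*The sum of $W_k:=1+Y_{k-1}^2+Y_k^2$ over the dates not in a block of some type is $o_P(n)$.*

### 2.2. The linear fit

Let $\Theta\subset\mathbb R^2\times(0,\infty)$ be compact. Let $\ell_k(\tau)$ be the logarithm of the $\mathcal N(\tau_1Y_{k-1}+\tau_2,\tau_3)$ density at $Y_k$. On $\Theta$,
$$
|\ell_k(\tau)|\le CW_k,\qquad|\ell_k(\tau)-\ell_k(\tau')|\le C|\tau-\tau'|W_k. \tag{2.4}
$$
The function $\Lambda_i(\tau)=\mathbb E_i\ell_1(\tau)$ has a unique maximizer $\theta_i^*$ in $\mathbb R^2\times(0,\infty)$. It consists of the least-squares line of regime $i$ and its residual variance $\sigma_i^2$. We assume:

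- **E4** The points $\theta_1^*,\dots,\theta_m^*$ are distinct and belong to $\Theta$.

For $\theta\in\Theta^m$ and a nonnegative matrix $B=[b_{ij}]$, put
$$
L(x;\theta,B)=\prod_{k=2}^nb_{x_{k-1}x_k}\prod_{k=1}^ne^{\ell_k(\theta_{x_k})},\qquad L(\theta,B)=\sum_xL(x;\theta,B).
$$
For stochastic $B$ this is, up to a constant, the likelihood of the linear model with uniform initial regime.

Write $|B|=\max_{i\ne j}b_{ij}$. Given a fixed $\eta\in(0,1]$, let $(\hat\theta,\hat A)$ maximize $L$ over $\Theta^m$ and the stochastic matrices with $|B|\le\eta$. The choice $\eta=1$ imposes no restriction. Labels are permuted so that $\hat\theta$ is as close as possible to $\theta^*$. We write $\hat P$ and $\hat E$ for the fitted restoration law $\hat P(x)\propto L(x;\hat\theta,\hat A)$ and its expectation.

The continuous function $\Lambda(\theta)=\sum_i\mu_i\max_j\Lambda_i(\theta_j)$ attains its maximum $\Lambda^*$ only at the permutations of $\theta^*$.

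**Lemma 2.2.** *We have $n^{-1}\log L(X;\theta^*,A)\to\Lambda^*$ in probability. For every $\delta>0$ there is $\eta'>0$ such that, w.h.p.,*
$$
n^{-1}\log L(\theta,B)\le\Lambda(\theta)+\delta\quad\text{for all }\theta\in\Theta^m\text{ and all stochastic }B\text{ with }|B|\le\eta'.
$$

### 2.3. Contours

A *contour* $\gamma$ is an interval $[k_1,k_2]\subset[1,n]$ with a word $x_{k_1:k_2}$ such that $x_k\ne X_k$ throughout. Let $X^\gamma$ be $X$ with this word substituted. We attach five numbers to $\gamma$:

- its length $d=k_2-k_1+1$;
- the numbers $p$ and $q$ of switches of $X^\gamma$ and of $X$, respectively, within $[k_1-1,k_2+1]\cap[1,n]$;
- the sums $S=\sum_{k=k_1}^{k_2}\{\ell_k(\theta^*_{x_k})-\ell_k(\theta^*_{X_k})\}$ and $W=\sum_{k=k_1}^{k_2}W_k\ge d$.

A contour is a *boundary* contour if $k_1=1$ or $k_2=n$, and *interior* otherwise. An interior contour with $q=0$ is called *false*; it has $p\ge2$. An interior contour with $q=1$ has $p\ge1$. If $p=1$ it only moves a true switch, and we call it a *shift*.

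For $B$ with positive entries, put $w(\gamma)=L(X^\gamma;\theta,B)/L(X;\theta,B)$. A path $x$ is determined by its contours, that is, by its restrictions to the maximal intervals on which it differs from $X$. The ratio $L(x;\theta,B)/L(X;\theta,B)$ is the product of their weights. Therefore
$$
L(\theta,B)\le L(X;\theta,B)\prod_\gamma(1+w(\gamma)). \tag{2.5}
$$
Let $\hat P(\gamma)$ be the probability that $\gamma$ is a contour of $x$. Erasing $\gamma$ is injective. So if $\hat A$ is positive, the weights at $(\hat\theta,\hat A)$ satisfy
$$
\hat P(\gamma)\le\min(1,w(\gamma))\le w(\gamma)^s,\qquad0<s\le1. \tag{2.6}
$$

An *excursion from $i$* is a word $x_{1:d}$ that avoids $i$. We regard it as a contour of the constant path $i$ under $\mathbb P_i$. Thus $q=0$, and $p\ge2$ is the number of switches of $(i,x_1,\dots,x_d,i)$.

**Lemma 2.3.** *Assume M1. There are $\delta_0>0$ and $s_0\in(0,1/4]$ with the following properties.*

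*i) For $0<s\le s_0$, every regime path and every contour,*
$$
\mathbb E(e^{s(S+\delta_0W)}|X)\le C^{p+q+1}e^{-csd}.
$$

*ii) For $0<s\le s_0$ there are $c_s,C_s>0$ such that, if $0<z_1\le c_s$, $0<\varepsilon z_2\le c_s$ and $p_0,q_0\in\{0,1,2\}$, then*
$$
\mathbb E\sum z_1^pz_2^q\,e^{s(S+\delta_0W)}\le C_sz_1^{p_0}(\varepsilon z_2)^{q_0}.
$$
*The sum runs over the contours with $p\ge p_0$, $q\ge q_0$ and a prescribed left (or right) end.*

*iii) Suppose that $\mathbb E(e^{s'S}|X)$ is uniformly bounded on a family of contours, for each $0<s'<s_1$. Then for each $0<s<s_1$ there are $\delta,c,C>0$ with $\mathbb E(e^{s(S+\delta W)}|X)\le C^{p+q+1}e^{-cd}$ on that family.*

*The same statements hold for excursions under $\mathbb P_i$, with $q=q_0=0$.*

We often combine this lemma with the elementary bound
$$
We^{s(S+\delta_1W)}\le C_se^{-s\delta_0d/3}\,e^{s(S+\delta_0W)},\qquad\delta_1\le\delta_0/3. \tag{2.7}
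$$

### 2.4. The critical exponent

Taking the supremum over all excursions from $i$, define
$$
H_i=\sup\frac Sp,\qquad\nu_i=\sup\big(\{0\}\cup\{u>0:\mathbb E_ie^{uH_i}<\infty\}\big),\qquad\nu=\min_i\nu_i .
$$
Thus $H_i$ is the highest price per switch at which some excursion is profitable. The exponent $\nu$ depends only on the $r_i$ and the noise. For $m=2$, $2H_i$ is the maximum of the log-likelihood ratio process of the other fitted line against line $i$.

Put $H_i'=\sup(S+\delta_0W)/p\ge H_i$. Under M1, Markov's inequality and Lemma 2.3 ii) with $z_1=e^{-s_0v}$ give
$$
\mathbb P_i(H_i'>v)\le Ce^{-2s_0v}, \tag{2.8}
$$
so $\nu>0$. If the Gaussian linear model is correct, then $\mathbb E_ie^S=1$ for every excursion, and the same union bound with Lemma 2.3 iii) gives $\nu\ge2$.

**Lemma 2.4.** *Assume M1 and $\nu>1$. There are $\delta_1\in(0,\delta_0/3]$ and $t_0>0$ such that*
$$
V_n(t)=\sum_{\gamma\text{ false}}W\min(1,t^pe^{S+\delta_1W})
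$$
*has the following properties.*

*i) $\mathbb EV_n(t)\le Cnt^{1+c}$ for $\varepsilon\le t\le t_0$.*

*ii) For fixed $\eta\le t_0$, $\ \sup_{\varepsilon\le t\le\eta}V_n(t)/(nt)\le C\eta^c+o_P(1)$.*

For the second-order result we use one more condition.

- **G1** $m=2$, the functions $r_1,r_2$ are bounded, and $e_1\sim\mathcal N(0,\sigma^2)$.

**Lemma 2.5.** *Under G1, if $s>\nu_i/2$, then $\mathbb P_i(2H_i>v)\ge e^{-sv}$ for all large $v$.*

## 3. Main results

### 3.1. The threshold

**Theorem 3.1.**

*i) Assume M1 and $\nu>1$. There are $\eta_0,c>0$ such that, for every fixed $\eta\le\eta_0$, we have $\hat\theta\to\theta^*$ in probability and, for $i\neq j$,*
$$
\hat a_{ij}=\frac{n_{ij}}{n_i}+O_P\big(\varepsilon^{1+c}+n^{-1}\big),\qquad\text{hence}\qquad\frac{\hat a_{ij}}{a_{ij}}\xrightarrow{\mathbb P}1.
$$
*Moreover, $\sum_kW_k\hat P(x_k\ne X_k)=O_P(n\varepsilon)$.*

*ii) Assume M1 and $\nu<1$. For every $\eta\in(0,1]$ there is $\eta_1>0$ such that $|\hat A|>\eta_1$ w.h.p.*

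*iii) If M1 fails and the $\sigma_i^2$ are not all equal, then $\nu=0$ and the conclusion of ii) holds.*

**Proof of i).** *Step 1: a basic inequality.* Take $\delta_1$ from Lemma 2.4. By (2.4), there is a neighbourhood $U$ of $\theta^*$ such that, for $\eta$ small, $\theta\in U$ and every positive $B$ with diagonal in $[1-m\eta,1]$,
$$
w(\gamma)\le\frac{\prod_{\text{the }p\text{ switches of }X^\gamma}b_{ij}}{\prod_{\text{the }q\text{ switches of }X}b_{ij}}\;e^{S+\delta_1W}. \tag{3.1}
$$
By Lemma 2.2, $\hat\theta\in U$ w.h.p. if $\eta$ is small. We work on this event.

Let $B$ be a positive matrix obtained from $\hat A$ by raising off-diagonal entries. Since $L$ increases with each entry,
$$
L(X;\hat\theta,A)\le L(\hat\theta,A)\le L(\hat\theta,\hat A)\le L(\hat\theta,B).
$$
Apply (2.5) to the last term. The Gaussian factors cancel, and $\log\hat a_{ii}\le-|\hat A|$ for some $i$. With weights taken at $(\hat\theta,B)$, we obtain
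$$
|\hat A|\min_in_{ii}\le\sum_{i\ne j}n_{ij}\log\frac{b_{ij}}{a_{ij}}+Cn\varepsilon+\sum_\gamma\log(1+w(\gamma)). \tag{3.2}
$$
If $|B|\le t\le1$, the false contours contribute at most $CV_n(t)$ to the last sum, because $S\le CW$. For the other contours we use $\log(1+w)\le w^s/s$.

*Step 2: the fitted rates are not too large.* Suppose that $t:=|\hat A|\ge\varepsilon$, and raise all off-diagonal entries to $t$. The fraction in (3.1) becomes $t^{p-q}$. It is at most $\eta^{p-1}$ for interior contours with $q=1$, and at most $\eta^p\varepsilon^{-q}$ in every case.

Apply Lemma 2.3 ii) with $s=s_0$, $z_1=\eta^s$, and $z_2=1$ or $z_2=\varepsilon^{-s}$. The contribution of the contours that are not false is then bounded by a variable free of $t$ and $\hat\theta$, with mean at most
$$
C(n\varepsilon+n\varepsilon^{2-2s_0}+1)\le Cn\varepsilon.
$$
The three terms correspond to interior contours with $q=1$, interior contours with $q\ge2$, and boundary contours. By (2.3), (3.2) and Lemma 2.4 ii), w.h.p.,
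$$
\big(\min_i\mu_i-C\eta^c-o_P(1)\big)\frac t\varepsilon\le C\log\frac t\varepsilon+O_P(1).
$$
For $\eta_0$ small, this gives $|\hat A|=O_P(\varepsilon)$.

*Step 3: the fitted rates are not too small.* Put $\omega=\log(1/\varepsilon)$. Suppose that the off-diagonal entries of $B$ lie in $[\varepsilon/\omega,\varepsilon\omega]$. Then (3.1) gives $w\le\bar w$, where
$$
\bar w=e^{S+\delta_1W}\ \text{ for shifts},\qquad\bar w=(\varepsilon\omega)^p(\omega/\varepsilon)^qe^{S+\delta_1W}\ \text{ otherwise}.
$$
For each fixed $s\le s_0$, (2.7) and Lemma 2.3 ii) yield
$$
\mathbb E\sum W\bar w^{\,s}\le C_s\times
\begin{cases}
n\varepsilon&\text{over shifts},\\
n\varepsilon^{1+s}\omega^{3s}&\text{over interior contours with }q=1,\ p\ge2,\\
n\varepsilon^{2-2s}\omega^{2s}&\text{over interior contours with }q\ge2,\\
1&\text{over boundary contours}.
\end{cases}\tag{3.3}
$$
For the false contours, Lemma 2.4 i) gives $V_n(\varepsilon\omega)=O_P(n\varepsilon^{1+c})$.

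Now take $b_{ij}=\max(\hat a_{ij},\varepsilon/\omega)$ for $i\ne j$. By Step 2, these bounds apply w.h.p., and (3.2) becomes
$$
\sum_{i\ne j}n_{ij}\log(b_{ij}/a_{ij})\ge-O_P(n\varepsilon).
$$
Each logarithm is bounded above in probability, and each $n_{ij}/(n\varepsilon)$ has a positive limit. So each logarithm is also bounded below in probability. Consequently, w.h.p., all off-diagonal entries of $\hat A$ itself lie in $[\varepsilon/\omega,\varepsilon\omega]$.

*Step 4: the likelihood equation.* No inequality constraint on $\hat A$ is now active. Differentiating $\log L$ subject to the row sums gives
$$
\hat a_{ij}=\hat E\,n_{ij}(x)\big/\hat E\,n_i(x). \tag{3.4}
$$
A contour changes $n_i$ by at most $d\le W$. For $i\ne j$, it changes $n_{ij}$ by at most $d+1\le2W$, and a shift does not change it at all. By (2.6) and Step 3,
$$
\sum_kW_k\hat P(x_k\ne X_k)=\sum_\gamma W\hat P(\gamma)=O_P(n\varepsilon),
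$$
$$
\hat E\,n_i(x)=n_i+O_P(n\varepsilon),\qquad\hat E\,n_{ij}(x)=n_{ij}+O_P(n\varepsilon^{1+c}+1).
$$
The expansion follows from (3.4), and the limit of the ratio from (2.3). Since $|\hat A|\to0$ in probability, Lemma 2.2 gives $\hat\theta\to\theta^*$. ∎

**Proof of ii) and iii).** Let $E(v,T)$ be the event that some excursion from $i$ of length at most $T$ has $S>pv$. We claim that, for some $i$ and along a sequence of pairs $(v,T)$ with $v\to\infty$,
$$
\frac{\mathbb P_i(E(v,T))}{Te^{-v}}\to\infty. \tag{3.5}
$$

In case ii), choose $i$ and $u$ with $\nu_i<u<1$. Then $\mathbb P_i(H_i>v)\ge e^{-uv}$ along a sequence. By Lemma 2.3 ii) and $W\ge d$, the probability that some excursion longer than $T$ has $S>pv$ is at most $Ce^{-cT}$ for large $v$. Hence $T=\lceil v^2\rceil$ gives (3.5).

In case iii), choose $i,j$ with $\sigma_i<\sigma_j$. Under $\mathbb P_i$, on $\{|Y_0|\le1\}$, we have $\ell_1(\theta_j^*)-\ell_1(\theta_i^*)\ge ce_1^2-C$. Since $e_1^2$ has no exponential moment, $\nu_i=0$, and $\mathbb P_i(E(v,1))\ge e^{-v/2}$ along a sequence. This proves the claim.

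Fix a pair $(v,T)$ far along the sequence. Let $B$ be the stochastic matrix whose off-diagonal entries all equal $t=e^{1-v}\le\eta$. For every path $x$,
$$
L(x;\theta^*,B)\ge(1-mt)^n\,t^{\#\{\text{switches of }x\}}\exp\sum_k\ell_k(\theta^*_{x_k}).
$$
Start from $x=X$ and use blocks of length $T+2$. In each block of type $i$ where $E(v,T)$ occurs from the second date on, insert the corresponding excursion. Each insertion multiplies the right-hand side by $t^pe^S\ge e^2$. The true switches cost only $O_P(n\varepsilon)$ in the logarithm, because $t$ is fixed. By Lemma 2.1,
$$
\frac1n\log L(\theta^*,B)\ge\Lambda^*+\log(1-mt)+\frac{2\mu_i\,\mathbb P_i(E(v,T))}{T+2}+o_P(1).
$$
By (3.5), we may choose $(v,T)$ so that the right-hand side is $\Lambda^*+2\delta+o_P(1)$ with $\delta>0$. Lemma 2.2 provides $\eta_1$ such that, w.h.p., no matrix whose off-diagonal entries are at most $\eta_1$ achieves more than $\Lambda^*+\delta$, whatever $\theta$ is. ∎

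**Remark 3.1 (kernel step).** Let $K$ be a probability density. The complete-data estimator of $r_i$ in [5] is $\hat g_i/\hat f_i$, where
$$
(\hat f_i,\hat g_i)(y)=\frac1{nh}\sum_k(1,Y_k)\,K\Big(\frac{y-Y_{k-1}}h\Big)\mathbf 1_{\{X_k=i\}}.
$$
Replace the indicator by $\hat P(x_k=i)$. In case i), this changes $\hat f_i$ and $\hat g_i$ by $O_P(\varepsilon)$ in $L^1(\mathbb R)$, uniformly in $h>0$.

**Remark 3.2 (a remedy).** Tempering the likelihood is a known device against misspecification [8]. Here, multiplying every $\ell_k$ by $\lambda>0$ leaves $\theta^*$ unchanged and replaces $\nu$ by $\nu/\lambda$. The proof never uses that $e^{\ell_k}$ integrates to one. Under M1 we have $\nu>0$, so every $\lambda<\nu$ gives the conclusions of i).

**Remark 3.3 (scope).** Part i) concerns the best fit with $|B|\le\eta$. It does not exclude a better fit with rapid switching. Parts ii) and iii) cover the unrestricted fit as well, although $\eta_1$ may be very small. We do not treat the critical value $\nu=1$, or the case where M1 fails and all the $\sigma_i^2$ are equal.

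### 3.2. The order of the bias

**Theorem 3.2.** *Assume G1, $\nu>1$ and $\eta\le\eta_0$. Let $i\ne j$ and $\delta>0$.*

*i) We have $\hat a_{ij}-n_{ij}/n_i=O_P(\varepsilon^{\min(\nu,2)-\delta}+n^{-1})$.*

*ii) If $\nu<2$ and $\varepsilon\ge n^{-\beta}$ for some $\beta<1/\nu$, then w.h.p.*
$$
\varepsilon^{\nu+\delta}\le\hat a_{ij}-\frac{n_{ij}}{n_i}\le\varepsilon^{\nu-\delta}.
$$

*iii) Let $\nu<2$ and $\varepsilon=n^{-\beta}$ with $0<\beta<1$. Then $\sqrt{n\mu_i/a_{ij}}\,(\hat a_{ij}-a_{ij})$ converges in law to $\mathcal N(0,1)$ if $\beta>1/(2\nu-1)$. It tends to $+\infty$ in probability if $\beta<1/(2\nu-1)$.*

In the first range of iii), neither hiding the regimes nor fitting the wrong model costs anything asymptotically.

**Proof.** Let $k\ge1$. The conditional law of $Y_k$, given $X$ and any set of earlier observations, is a mixture of laws $\mathcal N(z,\sigma^2)$ with $z$ bounded. So is each $\pi_i$. The density ratio of two such mixtures is at most $e^{C(1+|y|)}$, and so has bounded moments of all orders. Hölder's inequality therefore lets us pass from one starting law to the other with an arbitrarily small loss in the exponent.

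i) Consider the contours with $k_1\ge2$ on whose interval $X$ is constant. Since $S\le2H_i$ for excursions, $\mathbb E(e^{s'S}|X)$ is bounded on this family for every $s'<\nu/2$. Fix $0<s<\min(\nu/2,1)$. Lemma 2.3 iii) gives $\delta_2>0$ such that, on this family,
$$
\mathbb E(e^{s(S+2\delta_2W)}|X)\le Ce^{-cd}. \tag{3.6}
$$
By Theorem 3.1, inequality (3.1) holds w.h.p. at $(\hat\theta,\hat A)$ with $\delta_2$ in place of $\delta_1$. We now bound $\sum W\hat P(\gamma)$ class by class.

- False contours have $p=2$. By (2.6) and (3.6), they contribute $O_P(n(\varepsilon\omega)^{2s})$.
- An interior contour with $q=1$ and $p\ge2$ has $p=3$, and the true switch cuts it into two members of the above family. Use (2.6) with exponent $s/2$, then Cauchy–Schwarz and (3.6). The contribution is $O_P(n\varepsilon^{1+s}\omega^{2s})$, and $1+s\ge2s$.
- By (3.3) with a small exponent, interior contours with $q\ge2$ and boundary contours contribute $O_P(n\varepsilon^{2-\delta}+1)$.

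Letting $s$ approach $\min(\nu/2,1)$, we conclude as in Step 4.

ii) The upper bound follows from i). For the lower bound, we may take $\delta$ as small as we wish. A false contour adds one to both $n_{12}$ and $n_{21}$, and no interior contour with $q=1$ decreases them. Let $N(x)$ be the number of false contours of $x$. Then
$$
\hat E\,n_{ij}(x)-n_{ij}\ge\hat EN-O_P(n\varepsilon^{2-\delta}+1). \tag{3.7}
$$

Choose a regime $l$ with $\nu_l=\nu$. Put $v=(2+\delta)\omega$ and $T=\lceil v^2\rceil$. Let $E$ be the event that some excursion from $l$ has $S>v$ and $W\le Mv$. If $S>v$ and $W>Mv$, then $2H_l'>\delta_0Mv$. So Lemma 2.5 and (2.8) show that, for a large constant $M$,
$$
\mathbb P_l(E)\ge\tfrac12e^{-(\nu/2+\delta)v}.
$$

Cut time into blocks of length $3T$. Since $T\varepsilon\to0$, at least $cn/T$ of them have type $l$, w.h.p. Call such a block *good* if $E$ occurs from the first date of its middle third. Given $X$ and the preceding blocks, this has probability at least $c_\delta\mathbb P_l(E)^{1+\delta}$, by the change of starting law. Compare with a binomial variable, whose mean diverges for small $\delta$ because $\beta<1/\nu$. It follows that w.h.p. there are at least $n\varepsilon^{\nu+C\delta}$ good blocks, with $C$ independent of $\delta$.

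In a good block, the excursion defines a contour $\gamma$ on an interval $[k_1,k_2]$ of the middle third. W.h.p., simultaneously for all good blocks, its weight at $(\hat\theta,\hat A)$ satisfies
$$
w(\gamma)\ge(\varepsilon/\omega)^2\exp\big\{v-C(|\hat\theta-\theta^*|+|\hat A|)Mv\big\}\ge1.
$$
Inserting $\gamma$ maps the paths that agree with $X$ on $[k_1-1,k_2+1]$ injectively into the other paths, without lowering their probability. So with $\hat P$-probability at least $1/2$, some contour of $x$ meets $[k_1-1,k_2+1]$.

If that contour has length at most $T/2$, it is false and lies inside the block. A longer contour meets at most $d$ blocks. By (2.6), (2.7) and Lemma 2.3 ii),
$$
\sum_{\gamma:\,d>T/2}d\,\hat P(\gamma)=O_P(ne^{-cT})=o_P(n\varepsilon^2).
$$
Hence $\hat EN\ge\frac13n\varepsilon^{\nu+C\delta}$ w.h.p. For small $\delta$, this dominates the error in (3.7). It also dominates the effect of the denominator in (3.4), which changes $\hat a_{ij}$ by $O_P(\varepsilon^2)$. Since $\delta$ is arbitrary, ii) follows.

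iii) Combine (2.3) with i) and ii). Note that $\sqrt{n/\varepsilon}\,\varepsilon^\nu=n^{(1-\beta(2\nu-1))/2}$ and $1/(2\nu-1)<1/\nu$. ∎

## 4. Examples

Here $m=2$ and $\Theta$ is large enough to contain the $\theta_i^*$. We have not computed $\nu$ for the simulated models of [5, 6].

**Constant regimes.** Let $r_1=-r_2\equiv\alpha\neq0$, with centred noise of variance one satisfying M1. Under $\mathbb P_1$, $S$ is a random walk with steps $-2\alpha(\alpha+e_k)$. Under $\mathbb P_2$ the steps are $-2\alpha(\alpha-e_k)$. Evaluating their moment generating functions at $1/2$ shows that $\nu>1$ if
$$
\max(\mathbb Ee^{\alpha e_1},\mathbb Ee^{-\alpha e_1})<e^{\alpha^2},
$$
and that $\nu<1$ if the reverse strict inequality holds.

**Saturated lines.** The next family shows that nonlinearity alone produces both behaviours.

**Proposition 4.1.** *Let $e_1\sim\mathcal N(0,1)$, $1/4<\alpha<1$ and*
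$$
r_1(y)=-r_2(y)=\alpha\operatorname{sign}(y)\min(|y|,R).
$$
*Then $\nu\to1/(2\alpha)$ as $R\to\infty$.*

For large $R$, the linear fit therefore recovers the switching probabilities when $\alpha<1/2$, with the bias given by Theorem 3.2. When $\alpha>1/2$ it fails for every large finite $R$, although it is correctly specified at $R=\infty$.

**Proof.** The map $Y_k\mapsto(-1)^kY_k$ exchanges the two frozen regimes, so it suffices to treat regime 1. By symmetry, the least-squares parameters are $(\pm\alpha_R,0,\sigma_R^2)$. The moment bounds from (2.1) are uniform in $R$, so $\alpha_R\to\alpha$ and $\sigma_R\to1$. The excursion of length $d$ has
$$
S=\frac{2\alpha_R}{\sigma_R^2}Z_d,\qquad Z_d=-\sum_{k=1}^dY_{k-1}Y_k.
$$
Hence $\nu=\lambda_R\sigma_R^2/\alpha_R$, where $\lambda_R=\sup\{\lambda:\mathbb E_1e^{\lambda\sup_dZ_d}<\infty\}$. We show that $\lambda_R\to1/2$.

For fixed $d$, the density of $Y_{0:d}$ is $\exp(-|y|^2/2+O(1+|y|))$. Looking along the direction $y_k=(-1)^k$ shows that $\mathbb E_1e^{\lambda Z_d}=\infty$ when $\lambda d>(d+1)/2$. So $\lambda_R\le1/2$.

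Now fix $\lambda\in(1/4,1/2)$ and put $Pf(y)=\mathbb E_1(e^{-\lambda yY_1}f(Y_1)|Y_0=y)$. For $f_b(y)=e^{by^2/2}$ with $b<1$,
$$
Pf_b(y)=(1-b)^{-1/2}\exp\Big\{\frac{(r_1(y)-\lambda y)^2}{2(1-b)}-\frac{r_1(y)^2}2\Big\}.
$$
Take $b=\lambda(2\alpha-\lambda)>0$ and $\zeta_0=(1+b)^{-1/2}<\zeta_1<1$. Since $0\le r_1(y)/y<4\lambda$, the formula gives
$$
Pf_{-b}\le\zeta_0f_{-b}\ \text{ on }[-R,R],\qquad Pf_{-b}\le Pf_{1/2}\le g:=\sqrt2\,e^{\lambda^2y^2}\ \text{ on }\mathbb R.
$$
The function $g$ does not depend on $R$, and $g=o(f_{1/2})$ at infinity. Choose, in this order:

1. $R_0$ with $g\le\frac12\zeta_1f_{1/2}$ for $|y|>R_0$;
2. $\kappa>0$ with $\kappa g\le(\zeta_1-\zeta_0)f_{-b}$ for $|y|\le R_0$;
3. $R\ge R_0$ so large that $g\le\frac12\kappa\zeta_1f_{1/2}$ for $|y|>R$.

Then $F=f_{-b}+\kappa f_{1/2}\ge\kappa$ satisfies $PF\le\zeta_1F$ everywhere, and $\pi_1(F)<\infty$. Hence $\sum_d\mathbb E_1e^{\lambda Z_d}<\infty$, and $\lambda_R\ge\lambda$. ∎

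## Appendix A. Proof of technical results

**Proof of Lemma 2.1.** A block contains a switch with probability at most $CT\varepsilon$, and $\mathbb E(W_k|X)\le C$. This proves the last statement. With (2.3), it also proves the first statement for constant $f$. So assume $\mathbb E_if=0$.

Group the blocks $N$ at a time. For the frozen chain started at $y$, the average of $f$ over $N$ blocks has mean absolute value at most $\delta_N(1+y^2)$, where $\delta_N\to0$. To see this, discard the first $\lfloor\sqrt N\rfloor$ blocks, use (2.2) to replace the starting law of the others by $\pi_i$, and apply the $L^1$ ergodic theorem.

Conditioning on $X$, the groups on which $X=i$ contribute at most $C\delta_N$ to the mean absolute value of the normalized sum. Groups that contain a switch, and the incomplete group, contribute $o(1)$. Let $n\to\infty$ and then $N\to\infty$. ∎

**Proof of Lemma 2.2.** The first statement follows from Lemma 2.1 with $T=1$, since $\sum_k\log a_{X_{k-1}X_k}=O_P(n\varepsilon\log(1/\varepsilon))$.

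For the second, bound by one the diagonal entries of $B$ and the transitions between blocks of length $T$. Then $\log L(\theta,B)$ is at most a sum, over the blocks, of copies of
$$
F(\theta)=\log\sum_{x_{1:T}}(\eta')^{\#\{\text{switches of }x\}}\exp\sum_{k\le T}\ell_k(\theta_{x_k}),
$$
with a shorter copy for the last block. We have $|F|\le C\sum_{k\le T}W_k$. Put $f_i=\sup_\theta\{F(\theta)-T\max_j\Lambda_i(\theta_j)\}$. As $\eta'\downarrow0$, only the constant paths survive, uniformly in $\theta$. Dominated convergence gives
$$
\lim_{\eta'\downarrow0}\mathbb E_if_i\le\log m+\mathbb E_i\sup_{\tau\in\Theta}\Big|\sum_{k\le T}(\ell_k(\tau)-\Lambda_i(\tau))\Big|.
$$
The right-hand side is $o(T)$ by the ergodic theorem, because $\ell_k(\tau)$ is a quadratic polynomial in $(Y_{k-1},Y_k)$ with bounded coefficients. Choose $T$, then $\eta'$, so that $\mathbb E_if_i\le\delta T/2$ for all $i$, and apply Lemma 2.1. ∎

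**Proof of Lemma 2.3.** i) Put $D=\min_{i\ne j}\{\Lambda_i(\theta_i^*)-\Lambda_i(\theta_j^*)\}>0$. Choose $\delta_0$ with $\delta_0\mathbb E_iW_1\le D/2$ for all $i$.

For a piece $(k,k']$ of the contour, let $\xi$ be the part of $S+\delta_0W$ carried by the piece, plus $M(Y_{k'}^2-Y_k^2)$. Put $\Gamma=\sum_{k<l\le k'}(1+e_l^2)$ and $\mathbb E'=\mathbb E(\cdot|X,Y_{0:k})$. By (2.1), with constants independent of the length of the piece,
$$
\sum_{k<l\le k'}W_l\le C(Y_k^2+\Gamma),\qquad Y_{k'}^2\le\rho Y_k^2+C\Gamma,\qquad\mathbb E'Y_{k'}^2\le\rho Y_k^2+C.
$$
So, for $M$ large,
$$
\xi\le-Y_k^2+C_M\Gamma,\qquad|\xi|\le C_M(Y_k^2+\Gamma). \tag{A.1}
$$
Call a piece *regular* if it has length $T$ and both $X$ and $x$ are constant on it. On a regular piece, (2.2) gives
$$
\mathbb E'\xi\le-DT/2+C(1+Y_k^2)+M\{C-(1-\rho)Y_k^2\}\le-1,
$$
once $M$, and then $T$, are fixed large enough.

By M1 and (A.1), there is $C_1$ with $\mathbb E'e^{s\xi}\le e^{s(C_1-Y_k^2)}$ for small $s$ and all pieces of length at most $T$. On a regular piece we claim that $\mathbb E'e^{s\xi}\le e^{-s/2}$. This is clear if $Y_k^2\ge C_1+1$. Otherwise $|\xi|\le C\Gamma$, and the inequality $e^z\le1+z+z^2e^{|z|}$ gives $\mathbb E'e^{s\xi}\le1-s+Cs^2$. The claim follows for small $s$.

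Cut the contour into pieces of length $T$, the last possibly shorter. At most $p+q+1$ of them are irregular. By telescoping, $S+\delta_0W\le MY_{k_1-1}^2+\sum\xi$. Successive conditioning and the bound $\mathbb E(e^{cY_k^2}|X)\le C$ prove i).

ii) On a given interval of length $d$, at most $m^{p+1}\binom{d+1}p$ contours have a given value of $p$. The probability of a given value of $q$ is at most $\binom{d+1}q(C\varepsilon)^q$. Use i) and the inequality $\sum_{p\ge p_0}\binom Npz^p\le(Nz)^{p_0}(1+z)^N$. The expectation is at most
$$
Cz_1^{p_0}(\varepsilon z_2)^{q_0}\sum_{d\ge1}(d+1)^4e^{-csd}\{(1+Cz_1)(1+C\varepsilon z_2)\}^{d+1}.
$$
The series is bounded if $c_s$ is small.

iii) For small $\lambda>0$, the number $s'=(s-\lambda s_0)/(1-\lambda)$ lies in $(0,s_1)$, and
$$
sS+\lambda s_0\delta_0W=(1-\lambda)s'S+\lambda s_0(S+\delta_0W).
$$
Apply Hölder's inequality and i).

All three arguments apply unchanged to excursions. ∎

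**Proof of Lemma 2.4.** We first treat a frozen regime. Let $V(t)$ be the sum of $W\min(1,t^pe^{S+\delta_1W})$ over all excursions from $i$. Fix $1<u<u'<\min(\nu,2)$. By (2.8) and Hölder's inequality, the variable $\bar H=(1-\lambda)H_i+\lambda H_i'$ satisfies $\mathbb E_ie^{u'\bar H}<\infty$ for every $i$, if $\lambda>0$ is small. Put $\delta_1=\lambda\delta_0/3$. Then every excursion satisfies $S+3\delta_1W\le p\bar H$.

Let $z=te^{\bar H}$. For a small constant $c_0$, on the event $\{z\le c_0\}$,
$$
V(t)\le\sum We^{-2\delta_1W}z^p\le C\sum_de^{-\delta_1d}\sum_{p\ge2}\binom{d+1}p(mz)^p\le Cz^2\le Cz^{u'}.
$$
The complementary event has probability at most $Ct^{u'}$.

For any fixed $N\ge1$, put $s=s_0/N$. By (2.7), each term of $V(t)$ is at most $Ct^{sp}e^{s(S+\delta_0W)}$. Minkowski's inequality and Lemma 2.3 i) then give, for small $t$,
$$
\|V(t)\|_{L^N}\le C_Nt^{2s_0/N}. \tag{A.2}
$$
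Use Hölder's inequality with a large $N$ on $\{z>c_0\}$. We conclude that, for some $t_0>0$,
$$
\mathbb E_iV(t)\le Ct^u,\qquad t\le t_0. \tag{A.3}
$$

i) Fix a date $k$ with $X_k=i$, and freeze the regime at $i$ from $k$ on, keeping the same noise. Let $V'_k$ be the variable $V(t)$ computed from this process, started at $Y_{k-1}$. It dominates the contribution to $V_n(t)$ of the contours with left end $k$. Lemma 2.3 i) holds for every regime path, so (A.2) holds for $V_k'$ conditionally on $X$.

Suppose that $X=i$ on the $J$ dates before $k$. By (2.2), the conditional law of $Y_{k-1}$ is then within $C\zeta^J$ of $\pi_i$ in total variation. Coupling, Cauchy–Schwarz and (A.3) give
$$
\mathbb E(V_k'|X)\le Ct^u+C\zeta^{J/2}\le Ct^u\qquad\text{for }J=\lceil C\log(1/t)\rceil.
$$
The expected number of other dates is at most $CJn\varepsilon$, and each of them satisfies $\mathbb E(V_k'|X)\le Ct^{2s_0}$. For $t\ge\varepsilon$, therefore,
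$$
\mathbb EV_n(t)\le Cn\{t^u+\varepsilon t^{2s_0}\log(1/t)\}\le Cnt^{1+c}.
$$

ii) First fix $t\le t_0$. By (2.7) and Lemma 2.3 ii), contours longer than $T$ contribute at most $Ce^{-cT}$ to $\mathbb EV_n(t)/n$. The part of $V(t)$ due to excursions of length at most $T$ is a function of $Y_{0:T}$ with quadratic growth. Apply Lemma 2.1 to each of the $T$ offsets of the blocks, and then let $T\to\infty$. With (A.3), this gives
$$
V_n(t)/n\le Ct^u+o_P(1). \tag{A.4}
$$
Since $V_n$ is increasing, it suffices, up to a factor of two, to consider the points $t=2^{-l}\eta\ge\varepsilon$. Use (A.4) for $l\le l_0$. By i), the sum of $\mathbb EV_n(t)/(nt)$ over $l>l_0$ is at most $C2^{-cl_0}$. Let $l_0\to\infty$. ∎

**Proof of Lemma 2.5.** Let $S_d$ be the score of the excursion of length $d$, so that $2H_i=\sup_dS_d$. Suppose, on the contrary, that
$$
\mathbb P_i(2H_i>v)<e^{-sv}\quad\text{along a sequence }v\to\infty. \tag{A.5}
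$$
We show that $\sup_d\mathbb E_ie^{s'S_d}<\infty$ for every $0<s'<s$. Lemma 2.3 iii) then makes these expectations summable in $d$. This gives $\nu_i\ge2s$, a contradiction.

Up to errors bounded by $C\sum_{k=0}^d(1+|y_k|)$, the log-density of $Y_{0:d}$ is $-|y|^2/(2\sigma^2)$, and $S_d$ is a quadratic form $Q_d(y)$. We first note that
$$
sQ_d(y)\le|y|^2/(2\sigma^2)\quad\text{for all }d\text{ and }y. \tag{A.6}
$$
Otherwise, after scaling, some $y$ has $Q_d(y)>1$ and $|y|^2/(2\sigma^2)<s$. For every large $v$, the unit ball around $\sqrt v\,y$ would lie in $\{S_d>v\}$ and have probability greater than $e^{-sv}$. This contradicts (A.5).

Next let $I=[-R,R]$. A step between two points of $I$ has score at least $-C_R$. Its transition density is at least $c_R$ times the stationary density at its endpoint, where $0<c_R\le1$. For $v_0>C_R$, put $P_0=\mathbb P_i(Y_0\in I,\,Y_d\in I,\,S_d>v_0)$. Joining $N$ such paths by single steps gives
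$$
\mathbb P_i\big(2H_i>N(v_0-C_R)\big)\ge(c_RP_0)^N.
$$
Take $N=\lceil v/(v_0-C_R)\rceil$ and let $v\to\infty$ along (A.5). We obtain $c_RP_0\le e^{-s(v_0-C_R)}$. Hence, for $s'<s$,
$$
\sup_d\mathbb E_i\big(e^{s'S_d};\,Y_0\in I,\ Y_d\in I\big)<\infty. \tag{A.7}
$$

Finally, by (A.6), the stationary density of any stretch of path, multiplied by the exponential of $s'$ times its score, is at most $\prod_k\psi(y_k)$, where
$$
\psi(y)=\exp\{-(1-s'/s)y^2/(2\sigma^2)+C(1+|y|)\}.
$$
Choose $R$ with $\int_{I^c}\psi\le1/2$. Split $Y_{0:d}$ at its first and last visits to $I$, at dates $k\le k'$. Bound the two outer stretches by the product, and the middle one by (A.7). The stationary density is bounded below on $I$, so
$$
\mathbb E_ie^{s'S_d}\le2^{-d}+C\sum_{k\le k'}2^{-k}\,2^{-(d-k')}\le C,
$$
where the first term accounts for paths that never visit $I$. ∎
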